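\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\sech}{\operatorname{sech}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\Gu}{\operatorname{Gu}}
\newcommand{\enc}{\operatorname{enc}}
\newcommand{\MCB}{\mathrm{MCB}}
\newcommand{\DDPM}{\mathrm{DDPM}}
\newcommand{\SDE}{\mathrm{SDE}}
\newcommand{\op}{\mathrm{op}}

\title{A Superpolynomial Separation between Conditional-Mean and Marginal-Conditioned Bridges in Pathwise Distillation}
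\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stochastic sampler is a function of its random seed, and pathwise distillation trains a student to reproduce that function. The marginal-conditioned bridge (MCB) sampler for Flow Language Models draws discrete endpoints at every step, which has been regarded as an obstacle to distillation. We prove that its smooth counterpart, the conditional-mean (DDPM) sampler, can be far harder to imitate. Assuming exact posterior marginals, we construct a distribution on sequences of length $L$ for which no function of $\exp(L^c)$ fixed linear measurements of the driving Brownian motion predicts the text produced by the reverse SDE. Here $c>0$ is a small absolute constant, and every such student, whatever its size, gets a constant fraction of the tokens wrong on almost all seeds. For the same distribution, DDPM on any sufficiently fine inverse-polynomial grid cannot be approximated by a student with Lipschitz constant $\exp(L^c)$. In contrast, for every distribution, MCB is reproduced exactly on all but an $\varepsilon$ fraction of seeds by a one-step map whose Lipschitz constant is polynomial in $L$, the number of steps, the horizon and $1/\varepsilon$, and at most logarithmic in the vocabulary size. The positive result bounds the regularity of the student and gives no bound on its size.
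\end{abstract}

\section{Introduction}

Non-autoregressive language models are attractive because they might write a long text in a few network evaluations. Flow Language Models (FLMs) pursue this goal by running Gaussian diffusion on one-hot vectors, and they reach the few-step regime by distillation \cite{lee,roos,potaptchik}. In its simplest form, a student learns to send the teacher's random seed directly to the teacher's output. We call this \emph{pathwise distillation}. It can succeed only if the seed-to-text map is regular enough for the student to represent.

Azangulov and Zhang \cite{az} compare two stochastic samplers for FLMs. In suitable coordinates, both take steps
\[
    U_{k+1}=U_k+\gamma_k x_k+\sqrt{\gamma_k}\,\zeta_k,
    \qquad \zeta_k\sim\mathcal N(0,I).
\]
The conditional-mean bridge, or DDPM, sets $x_k$ to the vector of posterior token marginals. Their marginal-conditioned bridge (MCB) draws a one-hot sequence $x_k$ from those marginals. They prove that MCB is at least as accurate in path-space KL divergence. They also name one limitation: the categorical draws make its trajectories non-smooth, whereas flow map distillation is built on smooth deterministic ones.

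This raises a question about the two stochastic teachers. Is the better accuracy of MCB paid for with a seed-to-text map that is harder to imitate? A related question applies to any diffusion model. How much of the Brownian path must a student see in order to predict the sample that the reverse SDE will produce?

We show that, in the worst case, the categorical draws help. A conditional mean passes every small perturbation on to the next step, and these perturbations can compound. A sampled endpoint usually does not change at all. We construct a distribution on which the compounding occurs for almost every seed, even with the exact denoiser. The effect is strong enough that the generated text depends on features of the Brownian path that any polynomial-size linear summary misses.

The paper establishes three results, with $c>0$ a small absolute constant.
\begin{enumerate}
\item \textbf{An information barrier for the reverse SDE.} For some distribution on length-$L$ sequences, with exact marginals, no function of $\exp(L^c)$ non-adaptive linear measurements of the Brownian path predicts the output. The student is otherwise unrestricted. Convergence in law, by comparison, needs only $\widetilde O(L)$ steps at constant accuracy.
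\item \textbf{A regularity barrier for DDPM.} For the same distribution, take any grid with mesh at most $L^{-50}$ and final signal-to-noise ratio at least $8\log L$. No $\exp(L^c)$-Lipschitz student approximates DDPM on this grid, even when it sees the whole seed.
\item \textbf{No such barrier for MCB.} For every distribution, and for every learned model with Lipschitz logits, the MCB seed-to-text map agrees on most seeds with a map whose Lipschitz constant is polynomial in the parameters of the sampler and the model.
\end{enumerate}
Most of the work lies in the first two results.

\section{Related Work}

\paragraph{Convergence in law.}
Discretizations of the reverse SDE \cite{ho,song} converge in law in a number of steps nearly linear in the dimension \cite{benton}. The optimal number of score queries is now known to scale as its square root, up to logarithms \cite{xun,ccc}. For one-hot data, Chen and Wang \cite{chenwang} obtain rates governed by dual total correlation. These results, like those of \cite{az}, compare distributions. They do not say which sample is produced from a given seed.

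\paragraph{Distillation and stability.}
The regularity results we know of concern the deterministic probability flow. Chewi, Pooladian and Zhang \cite{cpz} prove stability of its flow map under regularity assumptions. Gao et al.\ \cite{gao} study distillation through worst-case Lipschitz amplification. Agarwal and Kim \cite{agarwal} note that a flow map onto discrete data cannot be represented \emph{exactly} by a Lipschitz network, and H\"oppe et al.\ \cite{hoppe} observe sensitivity of closed-form flows in experiments. Our lower bounds concern stochastic teachers and exclude even coarse approximation on typical seeds. Students for SDEs that receive finitely many coefficients of the Brownian path have been proposed in \cite{mccallum,pan}. Gumbel noise is a standard way to seed categorical draws, and Kim et al.\ \cite{gsf} use it to distill autoregressive models.

\paragraph{Strong approximation of SDEs.}
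Lower bounds for pathwise approximation from finite Brownian information go back to Clark and Cameron \cite{clark}. With specially designed smooth coefficients, convergence can be arbitrarily slow \cite{jentzen}. We cannot design the coefficients freely, because the drift must be the exact denoiser of a distribution. It is then a Lipschitz gradient field whose value along the solution is a bounded martingale. We know of no earlier superpolynomial lower bound for this class.

\paragraph{Tools.}
We use the stochastic localization description of diffusion sampling \cite{eldan,elalaoui}. Our construction contains wiretap codes \cite{wyner}, analyzed by the usual soft-covering argument \cite{han,hayashi}. The narrow decoding window of a random code was used for query lower bounds in \cite{xun,chenwang}. We also use a Kashin-type embedding of $\ell_2$ into $\ell_1$ \cite{kashin,litvak}. The new step is a martingale argument that turns these ingredients into repeated amplification.

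\section{Background}

\subsection{Flow Language Models and the reverse SDE}

Let $\mathcal V$ be a vocabulary of size $V\ge2$, and let $X\in\R^D$, $D=LV$, be the one-hot encoding of a sequence with law $\nu$ on $\mathcal V^L$. We write $|\cdot|$ for the Euclidean norm. At Ornstein--Uhlenbeck (OU) noise level $r$, the corrupted sequence is $X_r=e^{-r}X+\sqrt{1-e^{-2r}}\,Z$ with $Z$ standard Gaussian. We index time by the signal-to-noise ratio $\tau=1/(e^{2r}-1)$ and use the state $U_\tau=X_r/(2\sinh r)$. Since $|X|^2=L$, the vector of posterior token marginals given $U_\tau=u$ is
\[
    m(u)=\frac{\E_\nu[Xe^{\langle u,X\rangle}]}{\E_\nu[e^{\langle u,X\rangle}]}.
\]
The reverse SDE, started from pure noise, becomes
\begin{equation}\label{eq:sde}
    dU_\tau=m(U_\tau)\,d\tau+dB_\tau,\qquad U_0=0.
\end{equation}
Its solution has the law of $(\tau X+W_\tau)_{\tau\ge0}$, where $W$ is a Brownian motion independent of $X$ \cite{elalaoui}. Hence $F^{\SDE}(B):=\lim_{\tau\to\infty}U_\tau/\tau$ is an exact sample from $\nu$.

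\subsection{Conditional-mean sampling}

Fix a grid $0=\tau_0<\dots<\tau_K=T$, with steps $\gamma_k=\tau_{k+1}-\tau_k$ and mesh $\gamma=\max_k\gamma_k$. In these coordinates, the OU bridge toward an endpoint $x$ is a Brownian motion with drift $x$. DDPM is therefore
\begin{equation}\label{eq:ddpm}
    U_{k+1}=U_k+\gamma_k\,m(U_k)+\sqrt{\gamma_k}\,\zeta_k,\qquad U_0=0.
\end{equation}
Its seed is the standard Gaussian vector $\zeta=(\zeta_0,\dots,\zeta_{K-1})$. Its output $F^{\DDPM}(\zeta)$ is the one-hot sequence formed by the most likely token of $m(U_K)$ at each position.

\section{Main Results}

The lower bounds hold in the setting most favorable to the teacher.

\begin{assumption}[Exact marginals]\label{as:exact}
The model returns $m(u)$ at every state $u$.
\end{assumption}

\subsection{The seeded marginal-conditioned bridge}

To regard MCB as a function of a Gaussian seed, we make its categorical draws by the Gumbel-max rule. Let $a_{k,\ell,v}(u)$ be the model's logit for token $v$ at position $\ell$ and step $k$. Put $\Gu(z)=-\log(-\log\Phi(z))$, where $\Phi$ is the standard normal distribution function. Given further standard Gaussian vectors $\eta_0,\dots,\eta_K\in\R^D$, let $x_k$ be the one-hot sequence with tokens
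\begin{equation}\label{eq:gumbel}
    \operatorname*{arg\,max}_{v}\ \bigl\{a_{k,\ell,v}(U_k)+\Gu(\eta_{k,\ell,v})\bigr\},
    \qquad \ell=1,\dots,L.
\end{equation}
MCB uses $x_k$ in place of $m(U_k)$ in \eqref{eq:ddpm} and outputs $F^{\MCB}(\zeta,\eta)=x_K$. This is the sampler of \cite{az}, started from pure noise. Appendix~\ref{app:code} gives pseudo-code.

\subsection{Theoretical analysis}

We first record that both samplers are accurate in law. This follows from the standard Girsanov estimate and the comparison theorem of \cite{az}.

\begin{proposition}[Both samplers converge in law]\label{prop:law}
Under Assumption~\ref{as:exact}, the bridge interpolation of either sampler on $[0,T]$ is within total variation $\frac12\sqrt{\gamma L}$ of the solution of \eqref{eq:sde}. Either output is within total variation $\frac12\sqrt{\gamma L}+LVe^{-T/4}$ of $\nu$.
\end{proposition}
\begin{proof}
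See Appendix~\ref{app:law}.
\end{proof}

A \emph{linear measurement} of $B$ is a Wiener integral $\int\langle f(\tau),dB_\tau\rangle$ with $f$ deterministic and square-integrable. Examples include coordinates of increments, Karhunen--Lo\`eve coefficients and polynomial coefficients \cite{foster}, in any deterministic time parameterization.

\begin{theorem}[Barriers to distilling conditional-mean sampling]\label{thm:lower}
There is an absolute constant $c>0$ such that, for all sufficiently large $L$ and all $V\ge2$, some distribution $\nu$ on $\mathcal V^L$ has the following properties under Assumption~\ref{as:exact}.
\begin{enumerate}
\item[(i)] For any $q\le\exp(L^c)$ linear measurements $I_1,\dots,I_q$ and any measurable $S:\R^q\to\R^D$,
\[
    \P\Bigl(\bigl|S(I_1,\dots,I_q)-F^{\SDE}(B)\bigr|^2\le L/100\Bigr)\le L^{-c}.
\]
\item[(ii)] For any grid with $\gamma\le L^{-50}$ and $T\ge8\log L$, and any $\exp(L^c)$-Lipschitz $S:\R^{KD}\to\R^D$,
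\[
    \P\Bigl(\bigl|S(\zeta)-F^{\DDPM}(\zeta)\bigr|^2\le L/100\Bigr)\le L^{-c}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

If the student in (i) outputs a sequence, the squared error is twice the number of wrong tokens. Part (i) thus also applies to any numerical solver that uses at most $\exp(L^c)$ fixed linear measurements: it may sample correctly, but it does not track the true solution. Part (ii) is a depth lower bound. A student built from layers or sampling steps that are each $L^{O(1)}$-Lipschitz needs $\Omega(L^c/\log L)$ of them, regardless of width.

The proof follows two solutions driven by the same noise and separated by a small gap $\Delta$. Let $g$ be the posterior mean of some statistic of the text. The difference between the values of $g$ on the two solutions is a martingale, with volatility at most $\|\nabla^2g\|_{\op}|\Delta|$. Suppose the slope of $g$ in the direction of $\Delta$ is comparable to $\|\nabla^2 g\|_{\op}$. Then the martingale is unlikely to reach zero in a short time unless $\Delta$ grows. Suppose also that the statistic becomes fully determined within that short time. Then the martingale must nearly reach zero, unless the two solutions settle on different values. So either they diverge or the gap grows.

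A single sudden decision has too large a Hessian for this argument. Summing many nearly independent decisions increases the slope without adding up their Hessians. We build $L^{\Omega(1)}$ layers of such decisions, each sensitive to the gap left by the previous layer.

\begin{theorem}[MCB has a Lipschitz one-step student]\label{thm:upper}
Suppose each logit $a_{k,\ell,v}$ is $\Lambda$-Lipschitz or identically $-\infty$. For every grid and every $\varepsilon\in(0,1/2)$, there is a map $S$ from seeds to the product of token simplices such that
\[
    \P\bigl(S(\zeta,\eta)=F^{\MCB}(\zeta,\eta)\bigr)\ge1-\varepsilon,
    \qquad
    \operatorname{Lip}(S)=O\!\left(\frac{KL^{3/2}}{\varepsilon}
    \Bigl(\Lambda\sqrt T+\sqrt{\log\tfrac{KLV}{\varepsilon}}\Bigr)\right).
\]
Under Assumption~\ref{as:exact}, one may take $\Lambda=\sqrt L$ for every $\nu$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}.
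\end{proof}

Temperature scaling is covered, since it only divides $\Lambda$ by the temperature. Combining the three statements compares the samplers with the same model and the same grid.

\begin{corollary}[Separation]\label{cor:sep}
Take $V=2$, the distribution of Theorem~\ref{thm:lower}, exact marginals, and a uniform grid with $T=8\log L$ and $K=\lceil TL^{50}\rceil$. Both samplers have output law within $O(1/L)$ of $\nu$ in total variation. MCB is reproduced with probability at least $1-1/L$ by an $L^{O(1)}$-Lipschitz student. Every $\exp(L^c)$-Lipschitz student of DDPM has squared error above $L/100$ with probability at least $1-L^{-c}$.
\end{corollary}

\section{Conclusion and Limitations}

Two samplers can have almost the same path law and very different dependence on their seeds. For the reverse SDE and its fine discretizations, the dependence on the Brownian seed can be too unstable for pathwise distillation. Sampling the bridge endpoints gives a stable seed-to-text map for every distribution, with no additional model evaluations.

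\paragraph{Limitations.}
The lower bounds are asymptotic, and the exponent $c$ is very small. The hard distribution is artificial, and we do not know an efficient way to compute its denoiser. Theorem~\ref{thm:lower} does not cover adaptive measurements, DDPM teachers on coarse grids, or the deterministic ODE sampler. It places no restriction on distillation methods that match only the output law. Theorem~\ref{thm:upper} gives no bound on the size or training cost of the student, whose input is the full seed of dimension $(2K+1)D$. It does not cover nucleus truncation, which is discontinuous.

\begin{thebibliography}{99}\small
\bibitem{agarwal} M.~Agarwal and J.~Kim. One-step generalization in continuous flows for categorical data. arXiv:2612.31842, 2026.
\bibitem{az} I.~Azangulov and L.~Zhang. Sampling from flow language models via marginal-conditioned bridges. arXiv:2605.13681, 2026.
\bibitem{benton} J.~Benton, V.~De~Bortoli, A.~Doucet and G.~Deligiannidis. Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. \emph{ICLR}, 2024.
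\bibitem{blm} S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{ccc} F.~Chen, S.~Chen and S.~Chewi. Settling the query complexity of diffusion model sampling. arXiv:2612.31494, 2026.
\bibitem{chenwang} S.~Chen and L.~Wang. Parallelism, critical windows, and separations among diffusion language models. arXiv:2609.20539, 2026.
\bibitem{cpz} S.~Chewi, A.-A.~Pooladian and M.~S.~Zhang. Stability of the Kim--Milman flow map. arXiv:2511.01154, 2025.
\bibitem{clark} J.~M.~C.~Clark and R.~J.~Cameron. The maximum rate of convergence of discrete approximations for stochastic differential equations. In \emph{Stochastic Differential Systems}, Springer, 1980.
\bibitem{elalaoui} A.~El~Alaoui and A.~Montanari. An information-theoretic view of stochastic localization. \emph{IEEE Trans. Inf. Theory}, 2022.
\bibitem{eldan} R.~Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geom. Funct. Anal.}, 2013.
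\bibitem{foster} J.~Foster, T.~Lyons and H.~Oberhauser. An optimal polynomial approximation of Brownian motion. \emph{SIAM J. Numer. Anal.}, 2020.
\bibitem{gao} W.~Gao, M.~Li, L.~Shi and H.~Zhou. A quantitative approximation framework for flow distillation in diffusion models. arXiv:2606.03820, 2026.
\bibitem{han} T.~S.~Han and S.~Verd\'u. Approximation theory of output statistics. \emph{IEEE Trans. Inf. Theory}, 1993.
\bibitem{hayashi} M.~Hayashi. General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel. \emph{IEEE Trans. Inf. Theory}, 2006.
\bibitem{ho} J.~Ho, A.~Jain and P.~Abbeel. Denoising diffusion probabilistic models. \emph{NeurIPS}, 2020.
\bibitem{hoppe} T.~H\"oppe, S.~Bauer, Q.~Liu, A.~Dittadi and K.~Neklyudov. The limits of closed-form couplings for few-step generation. arXiv:2611.21119, 2026.
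\bibitem{jentzen} A.~Jentzen, T.~M\"uller-Gronbach and L.~Yaroslavtseva. On stochastic differential equations with arbitrary slow convergence rates for strong approximation. \emph{Commun. Math. Sci.}, 2016.
\bibitem{kashin} B.~S.~Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. \emph{Math. USSR-Izv.}, 1977.
\bibitem{gsf} Y.~Kim, A.~Doucet, A.~Campbell, V.~De~Bortoli, T.~Mensink and D.~Ruhe. Gumbel straight flow: Distilling autoregressive models into one-step flow maps. arXiv:2610.00497, 2026.
\bibitem{lee} C.~Lee et al. Flow map language models: One-step language modeling via continuous denoising. arXiv:2602.16813, 2026.
\bibitem{litvak} A.~Litvak, A.~Pajor, M.~Rudelson, N.~Tomczak-Jaegermann and R.~Vershynin. Euclidean embeddings in spaces of finite volume ratio via random matrices. \emph{J. Reine Angew. Math.}, 2005.
\bibitem{mccallum} S.~McCallum et al. Strong stochastic flow maps. Preprint, 2026.
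\bibitem{pan} Z.~Pan et al. It\^o maps for any-step SDEs. Preprint, 2026.
\bibitem{potaptchik} P.~Potaptchik et al. Discrete flow maps. arXiv:2604.09784, 2026.
\bibitem{roos} D.~Roos et al. Categorical flow maps. arXiv:2602.12233, 2026.
\bibitem{song} Y.~Song et al. Score-based generative modeling through stochastic differential equations. \emph{ICLR}, 2021.
\bibitem{wyner} A.~D.~Wyner. The wire-tap channel. \emph{Bell Syst. Tech. J.}, 1975.
\bibitem{xun} Z.~Xun and E.~Price. Query lower bounds for diffusion sampling. arXiv:2604.10857, 2026.
\end{thebibliography}

\appendix

\section{Pseudo-Code}\label{app:code}

\begin{algorithm}[h!]
\caption{MCB as a function of a Gaussian seed}
\begin{algorithmic}[1]
\Require Steps $\gamma_0,\dots,\gamma_{K-1}$, logits $a$, seed $(\zeta,\eta)$
\State $U_0\gets0$
\For{$k=0,\dots,K-1$}
    \State Compute $x_k$ from $U_k$ and $\eta_k$ by \eqref{eq:gumbel}
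    \State $U_{k+1}\gets U_k+\gamma_kx_k+\sqrt{\gamma_k}\,\zeta_k$
\EndFor
\State \Return $x_K$, computed from $U_K$ and $\eta_K$ by \eqref{eq:gumbel}
\end{algorithmic}
\end{algorithm}

\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:law}}\label{app:law}

Along \eqref{eq:sde}, $m(U_\tau)$ is a martingale of norm at most $\sqrt L$. By Girsanov's theorem, the KL divergence from the true path law to the DDPM path law is
\[
    \frac12\sum_k\int_{\tau_k}^{\tau_{k+1}}\E|m(U_\tau)-m(U_{\tau_k})|^2\,d\tau
    \le\frac\gamma2\sum_k\E|m(U_{\tau_{k+1}})-m(U_{\tau_k})|^2
    \le\frac{\gamma L}2.
\]
The comparison theorem of \cite{az} states that, with exact marginals and a common initial law, the corresponding divergence for MCB is no larger. Its Girsanov conditions hold here because all drifts are bounded. Pinsker's inequality gives the first claim.

The largest entry of a block of $TX+W_T$ misidentifies the token with probability at most $\frac12Ve^{-T/4}$. The posterior mode does at least as well, and a posterior draw errs at most twice as often as the mode. A union bound over positions gives the second claim. \qed

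\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\paragraph{Step 0: conventions.}
The distribution uses only two symbols, which we write as $\pm1$, so from now on $X\in\{\pm1\}^L$. Put $t=\tau/2$ and let $Y_{t,p}$ be half the difference of the two relevant coordinates of $U_{2t}$ at position $p$. Let $\E_y$ denote expectation under $\nu$, including its latent variables, tilted by $e^{\langle y,X\rangle}$. Writing $m(y)=\E_yX$, both samplers take the form
\begin{equation}\label{eq:scalar}
    dY_t=m(Y_{[t]})\,dt+dB_t,\qquad Y_0=0.
\end{equation}
For the SDE, $[t]=t$ and the output is $\lim_t\sign Y_t$. For DDPM, $[t]$ is the last grid point not exceeding $t$ and the output is $\sign m(Y_{T/2})$. The standard Brownian motion $B$ in $\R^L$ is a linear image of the original one, and each of its Cameron--Martin shifts is induced by a shift of the original with the same norm.

We call $tX+W_t$ the \emph{planted path}. Partial derivatives of $y\mapsto\E_y\varphi$ are joint cumulants of $\varphi$ with tokens, so those of order at most three are $O(\|\varphi\|_\infty)$. In particular $\nabla m$ is a covariance matrix, so $m$ is monotone and $L$-Lipschitz.

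For absolute constants $c_0>0$ and $C_0\in\mathbb N$, set
\[
    n=\lfloor L^{c_0}\rfloor,\quad b=n^5,\quad R=C_0b,\quad
    M=\Bigl\lfloor\frac{L}{n^2b^2}\Bigr\rfloor,\quad N=Mb,\quad G=N^{1/10}.
\]
The letters $C$ and $c'$ denote positive absolute constants that may change from line to line. The exponents in $b^{O(1)}$ do not depend on $c_0$. We choose $c_0$ so small that each such factor below is at most $N^{1/100}$, and we take $L$ large.

We need a matrix $J\in\R^{C_0N\times N}$ with entries $\pm N^{-9/10}$ such that
\begin{equation}\label{eq:J}
    \|J\|_{\op}\le CN^{-2/5},\qquad \|Jv\|_1\ge G|v|\quad\text{for all }v\in\R^N.
\end{equation}
Take $J=N^{-9/10}A$ with $A$ a random sign matrix. With high probability $\|A\|_{\op}\le C_1\sqrt{C_0N}$, where $C_1$ does not depend on $C_0$. For a fixed unit vector $v$, Khintchine's inequality and sub-Gaussian concentration give $\|Av\|_1\ge C_0N/2$ except with probability $e^{-c'C_0N}$. For large $C_0$, a union bound over a $1/(4C_1)$-net gives $\|Av\|_1\ge C_0N/4\ge N$ on the whole sphere. We index the rows of $J$ by $(i,r)\in[M]\times[R]$.

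\paragraph{Step 1: codes that open at prescribed times.}
A \emph{gadget} is a block of $b$ tokens generated from a \emph{label} $\alpha=(r,\sigma)\in[R]\times\{\pm1\}$. A code assigns $Q$ codewords in $\{\pm1\}^b$ to each label. The gadget chooses one of them uniformly and flips each sign independently with probability $1/10$.

Let $I(t)$ be the mutual information between a uniform sign and $tx+W_t$, where $x$ is such a noisy copy of the sign. For $t>0$, this function is continuously differentiable and satisfies $0<I(t)\le t/2$. So $I'(t_*)>0$ for some absolute $t_*\in(0,1/100)$. Put
\[
    t_{-1}=t_*/2,\qquad t_j=t_*+j/n^2\quad(0\le j\le n+1),
\]
and call $[t_{j-1},t_j]$ \emph{window $j$}.

\begin{lemma}\label{lem:code}
For each $1\le j\le n+1$ there is a code with the following properties. Here $Y_t$ is the planted observation of a single gadget, and \textup{(b)} and \textup{(c)} hold for every label.
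\begin{enumerate}
\item[(a)] Any two codewords differ in at least $0.4b$ positions.
\item[(b)] For $t\le t_{j-1}$ and each position $p$, the law of $(X_p,Y_t)$ is within total variation $e^{-c'n}$ of its law under independent uniform tokens.
\item[(c)] For $t\ge t_j$, a decoder that sees only $Y_t$ recovers the codeword with probability at least $1-e^{-c'n}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $Q=\lceil\exp(bI(t_j-\frac1{2n^2}))\rceil$ and draw the codewords independently and uniformly. There are at most $b^{O(1)}e^{0.01b}$ pairs, and each violates (a) with probability at most $e^{-0.02b}$. An earlier observation can be simulated from a later one, so it suffices to treat $t_{j-1}$ in (b) and $t_j$ in (c).

The log-likelihood ratio of a codeword $z$ against uniform tokens is
\[
    \imath=\sum_p\log(1+0.8z_p\tanh Y_{t,p}).
\]
For the true codeword, this is a sum of $b$ bounded independent terms of mean $I(t)$. By Hoeffding's inequality there is an absolute $\delta>0$ such that, except with probability $e^{-c'n}$,
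\[
    \imath\le\log Q-\delta n^3\ \text{ at }t_{j-1},
    \qquad
    \imath\ge\log Q+\delta n^3\ \text{ at }t_j.
\]
Revealing $X_p$ changes $\imath$ by $O(1)$, so the same holds in that case.

For (b), the likelihood ratio of the gadget is an average of $Q$ variables $e^\imath$. Given an observation drawn under uniform tokens, they are independent with mean one. The terms exceeding $Qe^{-\delta n^3}$ contribute at most $e^{-c'n}$ in expectation. With those terms deleted, the average has conditional variance at most $e^{-\delta n^3}$. Thus the expected total variation is at most $e^{-c'n}$.

For (c), output a codeword with $e^\imath\ge Qe^{\delta n^3}$. By Markov's inequality, some wrong codeword passes this test with probability at most $2Re^{-\delta n^3}$. Markov's inequality over the choice of code, with a union bound over labels and positions, completes the proof.
\end{proof}

\paragraph{Step 2: the distribution.}
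Generate layers of tokens $X^{(0)},\dots,X^{(n+1)}$ in order.
\begin{itemize}
\item Layer $0$ consists of $N$ independent uniform tokens.
\item For $1\le j\le n$, layer $j$ consists of $M$ gadgets using the $j$th code. Given $O=JX^{(j-1)}$, they are independent, and gadget $i$ has label $(r,\sigma)$ with probability
\begin{equation}\label{eq:label}
    \frac{1+\frac\sigma2\sin O_{ir}}{2R}.
\end{equation}
\item Layer $n+1$ consists of $M'=\lfloor(L-(n+1)N)/b\rfloor$ gadgets using the last code, followed by fewer than $b$ independent uniform tokens to reach length $L$. Let $\mathbf z$ be the list of all codewords chosen in layers $1,\dots,n$. Gadget $i$ has label $(1,\enc(\mathbf z)_i)$, where $\enc$ takes values in $\{\pm1\}^{M'}$ and sends distinct lists to words differing in at least $0.4M'$ positions.
\end{itemize}
A random $\enc$ works, since there are at most $2^{nN}$ lists and $M'\ge n^2N/2$. The last layer holds $(1-o(1))L$ tokens. This defines $\nu$.

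\paragraph{Step 3: reduced models.}
During window $j$, the earlier codes have opened and the later ones have not. For $0\le j\le n$, define $\nu^j$ by conditioning $\nu$ on the codewords of layers $1,\dots,j-1$ and then replacing all layers after $j$ by independent uniform tokens. Write $\E^j_y$ for its tilted expectation, leaving the dependence on $\mathbf z$ implicit.

For $1\le j\le n$, let $(r_i,\sigma_i)$ be the labels in layer $j$, and define
\[
    \varphi_{ir}=R\,\sigma_i\mathbf 1\{r_i=r\},\qquad
    f_s=\sum_{i,r}s_{ir}\varphi_{ir},\qquad s\in[-1,1]^{M\times R}.
\]
By \eqref{eq:label}, the prior mean of $\varphi_{ir}$ given $O$ is $\frac12\sin O_{ir}$. Given only its own codewords, layer $j-1$ has a product law, which is uniform when $j=1$. Let $\pi_{ir}(y)$ be the mean of $\frac12\sin O_{ir}$ under this product law tilted by $y^{(j-1)}$.

\begin{lemma}\label{lem:static}
For $1\le j\le n$ and every $\mathbf z$, the following hold.
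\begin{enumerate}
\item[(a)] $\|\nabla_y^2\,\E^j_yf_s\|_{\op}\le CG$ for all $y$ and $s$.
\item[(b)] The map $y\mapsto(\E^j_yX_p)_{p\notin\text{layer }j}$ is $C$-Lipschitz.
\item[(c)] If $\|y\|_\infty,\|\tilde y\|_\infty\le10\sqrt{\log L}$, then
\[
    \|\pi(\tilde y)-\pi(y)\|_1\ge Ge^{-C\sqrt{\log L}}\,|\tilde y^{(j-1)}-y^{(j-1)}|.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Preliminaries.}
For $F:\{\pm1\}^N\to\R$, put $\Gamma(F)^2=\max_x\sum_p(F(x^p)-F(x))^2$, where $x^p$ is $x$ with sign $p$ flipped. Under any product measure,
\begin{equation}\label{eq:subg}
    \P(|F-\E F|>a)\le2e^{-a^2/(2\Gamma(F)^2)}
\end{equation}
by \cite[Theorem 6.7]{blm}.

Write $O_i=((Jx)_{ir})_{r\le R}$. Call $F$ \emph{additive with weights $w$} if $F(x)=\Psi(Jx)=\sum_i\Psi_i(O_i)$, where the first and second partial derivatives of $\Psi_i$ are bounded by $b^{O(1)}w_i$. Taylor's formula gives
\[
    F(x^p)-F(x)=-2x_p\bigl(J^\top\nabla\Psi(Jx)\bigr)_p+O\bigl(b^{O(1)}N^{-9/5}\|w\|_1\bigr).
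\]
Hence $\Gamma(F)\le2\|J\|_{\op}\max_x|\nabla\Psi(Jx)|+b^{O(1)}N^{-4/5}|w|$. Let $F_{\rm lin}(x)=\langle J^\top\nabla\Psi(0),x\rangle$. Apply the last bound to $F$, and then to $F-F_{\rm lin}$ using $|Jx|\le CG$. This yields
\begin{equation}\label{eq:Gamma}
    \Gamma(F)\le b^{O(1)}N^{-2/5}|w|,
    \qquad
    \Gamma(F-F_{\rm lin})\le\epsilon:=N^{-1/4}\quad\text{if all }w_i\le1.
\end{equation}

Under $\nu^j$ tilted by $y$, the pair of layers $(j-1,j)$ and the remaining individual layers are mutually independent. Summing out layer $j$, the law of $x=X^{(j-1)}$ has the form
\begin{equation}\label{eq:mu}
    \mu(x)\propto\exp\Bigl(\langle h,x\rangle+\sum_i\log\bigl(1+\tfrac12\textstyle\sum_r\psi_{ir}\sin O_{ir}\bigr)\Bigr),
    \qquad \sum_r|\psi_{ir}|\le1.
\end{equation}
Here $\psi_{ir}$ is the difference between the likelihoods of labels $(r,+)$ and $(r,-)$, divided by the sum of the likelihoods of all labels. Each earlier layer also has a law of this form, because the labels that follow it are fixed.

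The sum over $i$ in \eqref{eq:mu} is additive with weights one. Absorb its linear part into $h$, and let $\mu_0$ be the resulting product measure. By \eqref{eq:subg} and \eqref{eq:Gamma}, $\|d\mu/d\mu_0-1\|_{L^2(\mu_0)}\le C\epsilon$. Write $\kappa_3$ for the joint third cumulant and $\Gamma_k=\Gamma(F_k)$. Centering each $F_k$ under $\mu_0$ and using H\"older's inequality with \eqref{eq:subg}, we obtain
\begin{equation}\label{eq:cum}
\begin{gathered}
    |\Cov_\mu(F_1,F_2)|\le C\Gamma_1\Gamma_2,\qquad
    |\kappa_3^\mu(F_1,F_2,F_3)|\le C\Gamma_1\Gamma_2\Gamma_3,\\
    |(\kappa_3^\mu-\kappa_3^{\mu_0})(F_1,F_2,F_3)|\le C\epsilon\,\Gamma_1\Gamma_2\Gamma_3.
\end{gathered}
\end{equation}

\emph{Part (a).}
We must bound $\kappa_3(f,A_1,A_2)$ for $f=f_s$, $A_1=\langle u,X\rangle$ and $A_2=\langle v,X\rangle$, with $|u|,|v|\le1$. By independence, we may assume $u$ and $v$ are supported on layers $j-1$ and $j$. Let $u_i,v_i$ be their restrictions to gadget $i$ of layer $j$, and let a bar denote conditional expectation given $x$. The law of total cumulance gives
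\begin{align}\label{eq:total}
    \kappa_3(f,A_1,A_2)={}&\E\,\kappa_3(f,A_1,A_2\mid x)+\kappa_3^\mu(\bar f,\bar A_1,\bar A_2)
    +\Cov_\mu\bigl(\bar f,\Cov(A_1,A_2\mid x)\bigr)\notag\\
    &+\Cov_\mu\bigl(\bar A_1,\Cov(f,A_2\mid x)\bigr)+\Cov_\mu\bigl(\bar A_2,\Cov(f,A_1\mid x)\bigr).
\end{align}
Given $x$, the gadgets are independent. So the first term is at most $b^{O(1)}\sum_i|u_i||v_i|\le G$ in absolute value.

The conditional law of gadget $i$ depends on $x$ only through the factors $1+\frac\sigma2\sin O_{ir}\in[\frac12,\frac32]$. Thus $\bar f$ is additive with weights one, and $\Gamma(\bar f)\le b^{O(1)}G$. The three conditional covariances, as well as $\bar A_1-\langle u^{(j-1)},x\rangle$ and $\bar A_2-\langle v^{(j-1)},x\rangle$, are additive with weights $|u_i|$, $|v_i|$ or $|u_i||v_i|$. Each therefore has $\Gamma\le b^{O(1)}N^{-2/5}$. By \eqref{eq:cum}, the three covariance terms in \eqref{eq:total} are $o(1)$.

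Write $\bar f_{\rm lin}=\langle k,x\rangle$. Since $b^{O(1)}G\epsilon=o(1)$, \eqref{eq:Gamma} and \eqref{eq:cum} give
\[
    \kappa_3^\mu(\bar f,\bar A_1,\bar A_2)
    =\sum_{p\in\text{layer }j-1}k_pu_pv_p\,\kappa_3^{\mu_0}(x_p,x_p,x_p)+o(1).
\]
The sum is at most $C\|k\|_\infty$ in absolute value. To bound $k$, let $f_i=\sum_rs_{ir}\varphi_{ir}$, so that $|f_i|\le R$. Then
\[
    \sum_r|\partial_{O_{ir}}\bar f|
    =\sum_r\left|\Cov\Bigl(f_i,\ \mathbf 1\{r_i=r\}\frac{\frac{\sigma_i}2\cos O_{ir}}{1+\frac{\sigma_i}2\sin O_{ir}}\Bigm|O\Bigr)\right|\le2R
\]
for every $O$. Hence $\|k\|_\infty\le2RMN^{-9/10}=2C_0G$, proving (a).

\emph{Part (b).}
If $u$ vanishes on layer $j$, then $|\Cov(A_1,A_2)|\le C|u||v|$ for all $v$. For the pair $(j-1,j)$, this follows from \eqref{eq:cum} and $\Gamma(\bar A_2)\le C|v|$. It follows directly from \eqref{eq:cum} for each earlier layer, and the later layers have independent tokens. Sum over these independent groups and apply Cauchy--Schwarz.

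\emph{Part (c).}
Let $d$ be the difference of the mean vectors of the two tilted product laws. Each mean has the form $\tanh(y_p+O(1))$, so $|d|\ge e^{-C\sqrt{\log L}}|\tilde y^{(j-1)}-y^{(j-1)}|$. Take $s=\sign(Jd)$ and $F(x)=\frac12\sum s_{ir}\sin O_{ir}$. The mean of $F_{\rm lin}$ changes by $\frac12\|Jd\|_1\ge G|d|/2$. The derivative of the mean of $F-F_{\rm lin}$ with respect to the tilt is a covariance. By \eqref{eq:subg} and \eqref{eq:Gamma}, this mean changes by at most $C\epsilon|\tilde y^{(j-1)}-y^{(j-1)}|$, which is negligible. The total change in the mean of $F$ is at most $\|\pi(\tilde y)-\pi(y)\|_1$.
\end{proof}

\paragraph{Step 4: regular paths.}
Given $\mathbf z$, consider the following error functions of $y$, each attached to a set of times.
\begin{enumerate}
\item[(E1)] Throughout window $j$, for $0\le j\le n$: $e(y)=\E_y\varphi-\E^j_y\varphi$. Here $\varphi$ is any token or, if $j\ge1$, any $\varphi_{ir}$ of layer $j$.
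\item[(E2)] At $t_{j-1}$, for $1\le j\le n$: $e(y)=\E_y\varphi_{ir}-\pi_{ir}(y)$.
\item[(E3)] At $t_j$, for $1\le j\le n$: $e(y)=\E_y\varphi_{ir}-\varphi_{ir}(\mathbf z)$.
\end{enumerate}
The last expression makes sense because a codeword determines its label. Call a path \emph{regular for $\mathbf z$} if:
\begin{itemize}
\item $|e|+|\nabla e|+\|\nabla^2e\|_{\op}\le e^{-c'n}$ at $Y_t$, for every error function and all its times;
\item on $[0,1]$ we have $\|Y_t\|_\infty\le10\sqrt{\log L}$, and $|Y_t-Y_{t'}|\le L^{-20}$ whenever $|t-t'|\le L^{-50}$;
\item in each gadget $i$ of the last layer, the output is within Hamming distance $0.15b$ of a codeword with label $(1,\enc(\mathbf z)_i)$.
\end{itemize}

\begin{lemma}\label{lem:regular}
For the SDE, and for DDPM on a grid as in Theorem~\ref{thm:lower}\textup{(ii)}, the path is regular for some $\mathbf z$ with probability $1-O(1/L)$. If $Y$ and $\tilde Y$ are regular for the same $\mathbf z$, then every error function satisfies, at its times,
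\begin{equation}\label{eq:twopoint}
    |e(\tilde Y_t)-e(Y_t)|+|\nabla e(\tilde Y_t)-\nabla e(Y_t)|\le e^{-c'n}|\tilde Y_t-Y_t|.
\end{equation}
If they are regular for different lists, their outputs differ in at least $0.03L$ positions.
\end{lemma}

\begin{proof}
By Proposition~\ref{prop:law}, it suffices to prove the first claim for the planted path with its true list $\mathbf z$. The second and third conditions then follow from Gaussian and binomial tail bounds and from $T\ge8\log L$.

We next show that $\E|e(Y_t)|\le e^{-c'n}$. For (E1), replace layers $n+1,n,\dots,j+1$ by uniform tokens, in that order. When a layer is replaced, no later layer depends on it any more, and its gadgets are independent given their labels. By Lemma~\ref{lem:code}(b), these replacements change the joint law of $\varphi$, $Y_t$ and the codewords of layers before $j$ by at most $Le^{-c'n}$ in total variation. So the conditional mean of $\varphi$ given $Y_t$ and those codewords is within $e^{-c'n}$ of $\E^j_{Y_t}\varphi$ in $L^1$. By Lemma~\ref{lem:code}(c), the codewords can be decoded from $Y_t$ except with probability $Le^{-c'n}$. Removing them from the conditioning costs another $e^{-c'n}$. For (E2), also replace the tokens of layer $j$, while keeping its labels. The bound for (E3) follows directly from Lemma~\ref{lem:code}(c).

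To pass to derivatives, let $\mathbf e_p$ be a coordinate vector. For $0<\delta<1$,
\[
    |\partial_pe(y)|\le\frac{|e(y+\delta\mathbf e_p)|+|e(y)|}{\delta}+CL\delta.
\]
Given $X$ and the latent variables, $Y_t$ is Gaussian with variance $t\ge t_*/2$. A change of measure and Cauchy--Schwarz give $\E|e(Y_t+\delta\mathbf e_p)|\le C(\E e(Y_t)^2)^{1/2}$. Taking $\delta$ exponentially small in $n$, with a small enough exponent, gives $\E|\partial_pe(Y_t)|\le e^{-c'n}$. The same argument applied to $\partial_pe$ bounds the second derivatives.

There are polynomially many error functions. Apply Markov's inequality on a net of times with spacing $e^{-c''n}$, where $c''>0$ is small. The Brownian modulus of continuity and the global bounds on derivatives extend the estimate to all times. This proves the first claim.

For \eqref{eq:twopoint}, let $\iota=e^{-c'n}$ be the bound in the definition of regularity. If $|\tilde Y_t-Y_t|\ge\sqrt\iota$, the left side is at most $2\iota\le2\sqrt\iota\,|\tilde Y_t-Y_t|$. Otherwise, Taylor expansion at $Y_t$ bounds it by $L^C\sqrt\iota\,|\tilde Y_t-Y_t|$.

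Finally, different lists give different labels to at least $0.4M'$ gadgets of the last layer. In each of these gadgets, the outputs differ in at least $0.4b-0.3b$ positions.
\end{proof}

\paragraph{Step 5: amplification in one window.}
Let $Y$ solve \eqref{eq:scalar}, and let $\tilde Y$ solve it with $B$ shifted by a deterministic function that is constant after time $[t_0]$. Put $\Delta_t=\tilde Y_t-Y_t$. Since $m$ is monotone, $|\Delta_t|$ is nondecreasing after $[t_0]$. For DDPM, this holds because each step moves $\Delta$ along a straight line, in a direction whose inner product with the initial gap is nonnegative.

Let $\mathcal E$ be the event that both paths are regular for a common $\mathbf z$. Define the discretization errors $d_t=m(Y_{[t]})-m(Y_t)$ and $\tilde d_t=m(\tilde Y_{[t]})-m(\tilde Y_t)$, which vanish for the SDE. On $\mathcal E$, for $t\in[t_0,t_n]$,
\begin{equation}\label{eq:euler}
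    |d_t|+|\tilde d_t|\le L^{-10},\qquad|\tilde d_t-d_t|\le L^{-10}|\Delta_t|.
\end{equation}
To check the second bound, write $m(\tilde Y_t)-m(Y_t)=\Sigma_t\Delta_t$, where $\Sigma_t$ is the average of $\nabla m$ on the segment between the two states. Then $\|\Sigma_t\|_{\op}\le L$, $\|\Sigma_t-\Sigma_{[t]}\|_{\op}\le CL^{3/2}L^{-20}$ and $|\Delta_t-\Delta_{[t]}|\le L^{-49}|\Delta_t|$.

Let $\mathcal C_j$ be the event that $|\Delta^{(j)}_{t_j}|\ge\frac12|\Delta_{t_j}|>0$, so that a fixed share of the gap lies in layer $j$.

\begin{lemma}\label{lem:amplify}
For $1\le j\le n$, outside an event of probability $n^{-2+o(1)}$, the event $\mathcal E\cap\mathcal C_{j-1}$ implies both $|\Delta_{t_j}|\ge10|\Delta_{t_{j-1}}|$ and $\mathcal C_j$.
\end{lemma}

\begin{proof}
Write $\delta=|\Delta_{t_{j-1}}|$. At time $t_{j-1}$, choose
\[
    s_{ir}=\sign\bigl(\E_{\tilde Y_{t_{j-1}}}\varphi_{ir}-\E_{Y_{t_{j-1}}}\varphi_{ir}\bigr).
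\]
Keeping these signs fixed, put $g(y)=\E_yf_s$ and $Z_t=g(\tilde Y_t)-g(Y_t)$. Since $|X|^2=L$, the numerator and denominator of $g(y)=\E_\nu[f_se^{\langle y,X\rangle}]/\E_\nu[e^{\langle y,X\rangle}]$ are eigenfunctions of the Laplacian with the same eigenvalue. Therefore $\frac12\operatorname{tr}\nabla^2g+\langle m,\nabla g\rangle=0$. It\^o's formula gives, in window $j$,
\begin{equation}\label{eq:ito}
    dZ_t=\bigl\langle\nabla g(\tilde Y_t)-\nabla g(Y_t),\,dB_t\bigr\rangle
    +\bigl(\langle\nabla g(\tilde Y_t),\tilde d_t\rangle-\langle\nabla g(Y_t),d_t\rangle\bigr)\,dt.
\end{equation}

Suppose that $\mathcal E\cap\mathcal C_{j-1}$ holds and $|\Delta_{t_j}|<10\delta$. Then $|\Delta_t|<10\delta$ throughout the window, and we have four estimates.
\begin{itemize}
\item By (E2), \eqref{eq:twopoint} and Lemma~\ref{lem:static}(c), $Z_{t_{j-1}}\ge Ge^{-C\sqrt{\log L}}\delta$.
\item By (E3) and \eqref{eq:twopoint}, $|Z_{t_j}|\le\delta$.
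\item Since $|f_s|\le L$, both $|\nabla g|$ and $\|\nabla^2g\|_{\op}$ are $O(L^2)$. By \eqref{eq:euler}, the drift in \eqref{eq:ito} contributes at most $\delta$.
\item By (E1), \eqref{eq:twopoint} and Lemma~\ref{lem:static}(a), $|\nabla g(\tilde Y_t)-\nabla g(Y_t)|<C_2G\delta$ throughout the window, for an absolute constant $C_2$.
\end{itemize}
Stop the stochastic integral in \eqref{eq:ito} when the norm of its integrand first reaches $C_2G\delta$. Conditionally on the past at $t_{j-1}$, the stopped integral has mean zero and variance at most $C_2^2G^2\delta^2n^{-2}$. On the event under consideration it is never stopped, and its absolute value at $t_j$ is at least $\frac12Ge^{-C\sqrt{\log L}}\delta$. Chebyshev's inequality bounds the probability of that event by $n^{-2}e^{C\sqrt{\log L}}=n^{-2+o(1)}$.

It remains to deduce $\mathcal C_j$ from $\mathcal E$ and $|\Delta_{t_j}|\ge10\delta$. By (E1), \eqref{eq:twopoint}, \eqref{eq:euler} and Lemma~\ref{lem:static}(b), the part of $\Delta_t$ outside layer $j$ moves at speed at most $C|\Delta_{t_j}|$. Its final norm is at most $\delta+Cn^{-2}|\Delta_{t_j}|\le\frac12|\Delta_{t_j}|$.
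\end{proof}

\paragraph{Step 6: creating the initial gap.}
Put $H=\lceil e^{\sqrt n}\rceil$. Let $\mathcal H$ be the space of functions on window $0$ that are constant on each of $H$ equal subintervals. The next lemma shows that a shift in any fixed direction of $\mathcal H$ has a non-negligible effect.

\begin{lemma}\label{lem:seed}
Let $y_t=\pm t+W_t$ be scalar, and let $h\in\mathcal H$ have unit $L^2$ norm. Put
\[
    \rho(t)=\exp\Bigl(-\int_{t_{-1}}^t\sech^2y_r\,dr\Bigr),
    \qquad
    \Theta(y)=\int_{t_{-1}}^{t_0}h(t)\rho(t)\,dt.
\]
Then $\P(|\Theta(y)|\le H^{-17})\le C/H$.
\end{lemma}

\begin{proof}
Let $P(t)=\int_t^{t_0}h\rho$. We have $\frac12\le\rho\le1$ and $|h|\le C\sqrt H$, and $|h|\ge1$ on some subinterval. Inside that subinterval, let $A_1$ and $A_2$ be intervals of length $H^{-4}$ at its two ends. On at least one of them, $P$ has constant sign and $|P|\ge c'/H$. With probability $1-O(1/H)$, on each of them $(\sech^2)'(y_t)$ has constant sign and absolute value at least $c'/H$.

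Let $\chi_i$ be the tent function on $A_i$ with slopes $\pm H^2$. It has unit Cameron--Martin norm and integral $H^{-6}/4$. Moreover,
\[
    \frac{d}{dz}\Theta(y+z\chi_i)\Big|_{z=0}=-\int\chi_i(t)\,(\sech^2)'(y_t)\,P(t)\,dt.
\]
So with probability $1-O(1/H)$, at least one of these two derivatives has absolute value at least $a=c'H^{-8}$. The second derivatives in $z$ are bounded by $C$ everywhere.

Fix $i$ and condition on the component of $W$ orthogonal to $\chi_i$. Then $\Theta$ is a function $\theta$ of one standard Gaussian variable, with $|\theta''|\le C$. The set $\{|\theta|\le H^{-17},\ |\theta'|\ge a\}$ meets each interval of length $a/(2C)$ in length at most $4H^{-17}/a$. Its Gaussian measure is therefore $O(H^{-17}/a^2)=O(1/H)$. Sum over $i=1,2$.
\end{proof}

\begin{lemma}\label{lem:diverge}
For the SDE, let $h$ be any unit vector in $\mathcal H$. For DDPM, let $h$ be the unit vector that is positive and constant on the first half of window $0$ and zero elsewhere. Let position $1$ lie in layer $0$, and let $\lambda\in[H^{-19},H^{-18}]$. With probability at least $1-n^{-1/2}$, the outputs driven by $B$ and by $B+\lambda\mathbf e_1\int_0^\cdot h$ differ in at least $0.03L$ positions.
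\end{lemma}

\begin{proof}
The shift changes the law of $B$ by at most $\lambda$ in total variation. By Lemma~\ref{lem:regular}, it suffices to show that $\P(\mathcal E)\le n^{-1+o(1)}$.

Under $\nu^0$ all tokens are independent and uniform. On $\mathcal E$, (E1) and \eqref{eq:twopoint} therefore give, in window $0$,
\[
    \dot\Delta_t=\tanh\tilde Y_{[t]}-\tanh Y_{[t]}+\lambda h(t)\mathbf e_1+O(e^{-c'n}|\Delta_{[t]}|),
\]
and $\Delta_t=0$ for $t\le t_{-1}$. Gr\"onwall's inequality gives $|\Delta_t|\le C\lambda$. Applied to the coordinates other than the first, it shows that their norm is $O(e^{-c'n}\lambda)$.

For DDPM, the monotonicity of $\tanh$ and $h\ge0$ give $\Delta_{t_0,1}\ge c'\lambda$. For the SDE, linearizing $\tanh$ and solving the resulting equation gives
\[
    \Delta_{t_0,1}=\lambda\,\Theta(Y_{\cdot,1})/\rho(t_0)+O(\lambda^2+e^{-c'n}\lambda).
\]
The coordinate $Y_{\cdot,1}$ has the planted law, so Lemma~\ref{lem:seed} applies. In both cases, outside an event of probability $C/H$, the event $\mathcal E$ implies $|\Delta_{t_0,1}|\ge\frac12\lambda H^{-17}$. It then also implies $\mathcal C_0$ and $|\Delta_{t_0}|\ge e^{-n}$.

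Now apply Lemma~\ref{lem:amplify} for $j=1,\dots,n$. Outside an event of probability $n^{-1+o(1)}$, the event $\mathcal E$ implies $|\Delta_{t_n}|\ge(10/e)^n$. This is impossible, since $|m|\le\sqrt L$ gives $|\Delta_{t_n}|\le1+2\sqrt L$.
\end{proof}

\paragraph{Step 7: conclusion.}
Choose $c<c_0/4$, so that $\exp(L^c)<H$. For part (i), shifting $B$ by $\mathbf e_1\int_0^\cdot h$ changes each measurement by a linear functional of $h$. Since $q<H=\dim\mathcal H$, some unit vector $h\in\mathcal H$ leaves all measurements unchanged. For part (ii), take $h$ as in Lemma~\ref{lem:diverge}. The seed $\zeta$ consists of normalized Brownian increments, so a shift of Cameron--Martin norm $\lambda$ moves it by at most $\lambda$.

Consider the shifts with $\lambda=kH^{-19}$ for $0\le k<k_*:=\lfloor n^{1/4}\rfloor$. In both parts, the student's predictions under these shifts are within distance one of each other. Let $\mathcal A_k$ be the event that its squared error under shift $k$ is at most $L/100$.

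One-hot sequences that differ in $0.03L$ positions are at distance at least $\sqrt{0.06L}>2\sqrt{L/100}+1$. Each shifted law is within total variation $H^{-18}$ of Wiener measure. Lemma~\ref{lem:diverge} therefore gives
\[
    \P(\mathcal A_k\cap\mathcal A_{k'})\le2n^{-1/2}\quad(k\ne k'),
    \qquad\text{and also}\qquad
    \P(\mathcal A_k)\ge\P(\mathcal A_0)-H^{-18}.
\]
By Bonferroni's inequality, $\sum_k\P(\mathcal A_k)\le1+k_*^2n^{-1/2}\le2$. Hence $\P(\mathcal A_0)\le2/k_*+H^{-18}\le L^{-c}$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We return to the notation of the main text. Consider a Gumbel-max draw from probabilities $(\pi_v)$. Token $v$ wins by a margin of at least $\delta$ with probability
\[
    \frac{\pi_ve^{-\delta}}{\pi_ve^{-\delta}+1-\pi_v}\ge\pi_ve^{-\delta}.
\]
So the winning margin is below $\delta$ with probability at most $\delta$. This applies to each draw in \eqref{eq:gumbel} conditionally on $U_k$.

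Put $\delta=\varepsilon/(2(K+1)L)$ and $z_0=\sqrt{2\log(4(K+1)LV/\varepsilon)}$. Let $\mathcal G$ be the set of seeds for which every margin is at least $\delta$ and $\|\eta\|_\infty\le z_0$. Then $\P(\mathcal G)\ge1-\varepsilon$.

Take a seed in $\mathcal G$ and a second seed $(\zeta',\eta')$ within distance $r=c'\delta/(\Lambda\sqrt T+z_0)$ of it, where $c'$ is a small absolute constant. We show by induction that they produce the same endpoints. If the endpoints agree before step $k$, then
\[
    |U_k'-U_k|=\Bigl|\sum_{i<k}\sqrt{\gamma_i}\,(\zeta_i'-\zeta_i)\Bigr|\le\sqrt T\,r.
\]
Also $0<\Gu'(z)\le\Phi'(z)/\bigl(\Phi(z)(1-\Phi(z))\bigr)\le C(1+|z|)$. Each finite score in \eqref{eq:gumbel} thus changes by at most $(\Lambda\sqrt T+Cz_0)r<\delta/2$. The winners do not change, so $x_k'=x_k$.

Any two outputs are within distance $\sqrt{2L}$, so $F^{\MCB}$ is $\sqrt{2L}/r$-Lipschitz on $\mathcal G$. Kirszbraun's theorem extends it to all seeds with the same constant. Projecting onto the product of simplices gives the required $S$.

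Finally, the exact marginals have logits
\[
    a_{k,\ell,v}(u)=\log\E_\nu\bigl[X_{\ell,v}\,e^{\langle u,X\rangle}\bigr].
\]
Each is either identically $-\infty$ or has a gradient that is an average of one-hot sequences. In the latter case the gradient has norm at most $\sqrt L$. \qed

\end{document}
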